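# Influence maximization with vulnerable nodes: A counterexample to the SAS guarantee and short proofs of corrected versions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Loukides, Pissis and Chan state an approximation guarantee, with factor $1-1/e$, for their algorithm *SAS*, which selects $k$ seeds in a network with vulnerable nodes. We show that the statement is false, already for $k=3$ on a graph with 301 nodes. We then give a short, self-contained proof that the stated inequality holds once the samples of *SAS* are enlarged by a factor of $\ln(2k+1)$. A finer argument gives the same inequality with growing samples whose total size is less than eight times the original. For the unmodified algorithm, we show that the best factor valid for all $k$ is $1-\ln(2-1/e)\approx0.510$. All guarantees are in expectation, under the independent cascade model with exact evaluation of spread.

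*Keywords:* Influence maximization; Vulnerable nodes; Submodular functions; Stochastic greedy

## 1. Introduction

A campaign in a social network may reach users whom it harms. Chen, Loukides, Pissis and Chan [1] model this by dividing the nodes into a non-vulnerable set $\mathcal N$ and a vulnerable set $\mathcal V$. For a constant $c>0$, they seek a set $S\subseteq\mathcal N$ of at most $k$ seeds that maximizes the *additively smoothed ratio*

$$ASR(S,c)=\frac{\sigma_{\mathcal N}(S)+c}{\sigma_{\mathcal V}(S)+c}.$$

Here $\sigma_{\mathcal N}$ and $\sigma_{\mathcal V}$ are the expected numbers of influenced nodes of each kind. Let $S^*$ be an optimal seed-set. Their main theorem [1, Theorem 3] asserts that the output $S$ of their algorithm *SAS* satisfies

$$\mathbb E[ASR(S,c)]\ \ge\ \alpha\cdot\frac{\sigma_{\mathcal V}(S^*)+c}{|\mathcal V|+c}\cdot ASR(S^*,c) \tag{1}$$

with $\alpha=1-1/e$. We call $\alpha$ the *factor*. In each of its $k$ rounds, *SAS* samples $n/k$ elements, where $n$ is $|\mathcal N|$ rounded up to a multiple of $k$.

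**This theorem is false, so we cannot prove it as stated.** We prove its inequality at full strength after changing only the sample sizes, and we determine what holds without any change.

**Contribution.** We obtain four results.

*(1) A counterexample.* Inequality (1) fails for $\alpha=1-1/e$ on an explicit instance, however ties are broken (Theorem 1).

*(2) A short proof for larger samples.* With samples of size $\min\{n,\lceil (n/k)\ln(2k+1)\rceil\}$, inequality (1) holds with $\alpha=1-1/e$ (Theorem 2). The proof is a one-line reduction followed by the standard sampling argument of [2], written out in full. It needs neither the analysis of the upper bound function in [1] nor any cited approximation guarantee.

*(3) The full factor at linear cost.* With samples that grow from round to round and have total size less than $8n$, inequality (1) holds with $\alpha=1-(1-1/k)^k>1-1/e$ (Theorem 3). For $k\le|\mathcal N|$, this retains the $O(|\mathcal N|)$ spread evaluations of *SAS*.

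*(4) The exact factor of the unmodified algorithm.* The largest $\alpha$ for which *SAS* satisfies (1) on all instances and for all $k$ is $1-\ln(2-1/e)$ (Theorem 4).

The simplified proof is item (2). Items (3) and (4) go further and share one additional lemma.

**Paper organization.** Section 2 fixes notation. Sections 3 to 6 prove the four results in order. Section 7 compares them with earlier work, and Section 8 concludes.

## 2. Preliminaries

### 2.1. Independent cascade model and submodularity

Keep each edge of the directed graph independently with its given probability. The nodes influenced by a seed-set are distributed as the nodes reachable from it along kept edges [3]. For fixed kept edges, the number of reachable nodes of $\mathcal N$ is a coverage function. Hence its expectation $f=\sigma_{\mathcal N}$ is monotone and submodular: the *gain* $f(T\cup\{x\})-f(T)$ is non-negative and does not increase as $T$ grows.

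### 2.2. The *SAS* algorithm

The algorithm pads $\mathcal N\neq\varnothing$ with fewer than $k$ dummy elements, which affect neither spread. This gives a set $\mathcal N'$ whose size $n$ is divisible by $k$. It builds three sets $S^{\mathbf O},S^{\mathbf L},S^{\mathbf U}$, initially empty, whose respective objectives are

$$ASR(\cdot,c),\qquad \frac{f(\cdot)+c}{|\mathcal V|+c},\qquad \frac{f(\cdot)+c}{c}.$$

In round $t=1,\dots,k$, it draws a fresh uniform subset $R\subseteq\mathcal N'$ of size $s_t$. Each of the three sets receives an element that maximizes its own objective, chosen from $R$ and one extra dummy. Ties are broken arbitrarily. The output is the set with the largest *ASR*, with dummies removed. The algorithm of [1] has $s_t=n/k$, and we call it *unmodified*.

### 2.3. Notation for one round

Our positive results follow only $S^{\mathbf L}$, which receives an element of largest $f$-gain. The extra dummy can be chosen only if all gains in $R$ are zero, and adding an element of gain zero changes no later value of $f$. We may therefore assume that $S^{\mathbf L}$ always receives an element of $R$.

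Let $O$ maximize $f$ over the $k$-element subsets of $\mathcal N'$. Write $T$ for the current value of $S^{\mathbf L}$, write $\Delta(x)=f(T\cup\{x\})-f(T)$, and call $g=f(O)-f(T)\ge0$ the *gap*. Monotonicity and submodularity give

$$g\le f(T\cup O)-f(T)\le\sum_{o\in O}\Delta(o). \tag{2}$$

A prime marks a value after the current round, and a subscript $t$ marks a value after round $t$. Thus $g_0=f(O)$. Statements about one round are conditional on all earlier rounds.

## 3. A counterexample to the stated guarantee

For $k\ge2$ and $\ell\ge1$, let $\mathcal N$ consist of $k$ disjoint stars with $\ell+k,\ \ell+2k,\ \dots,\ \ell+k^2$ nodes. Each center has an edge to each of its leaves. There is one vulnerable node, and every node of $\mathcal N$ has an edge to it. All edge probabilities are 1. Since $k$ divides $|\mathcal N|$, no padding occurs.

Every non-empty seed-set has $ASR=(f+c)/(1+c)$, and the empty set has the same *ASR* as a single leaf. An unchosen center has gain between $a-k+1$ and $a$, where $a$ is the size of its star. Every other element has gain at most 1. So, whenever $R$ contains an unchosen center, all three sets receive the one with the largest star.

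Consequently, the three sets always contain the same centers. In the unmodified algorithm, the number $M_t$ of unchosen centers starts at $k$. In each round it stays at its current value $m$ with probability

$$\pi_m=\prod_{j=0}^{m-1}\frac{n-n/k-j}{n-j},$$

and otherwise it decreases by one.

Let $X=k-M_k$. The output has *ASR* at most $((\ell+k^2)X+k+c)/(1+c)$. The set of all centers is optimal, so the right side of (1) equals $\alpha(n+c)/(1+c)$. On this instance, (1) therefore forces

$$\alpha\le\frac{(\ell+k^2)\,\mathbb E[X]+k+c}{n+c}. \tag{3}$$

**Theorem 1.** *For $k=3$, $c=1$ and $\ell=94$, the unmodified SAS violates (1) with $\alpha=1-1/e$.*

**Proof.** The stars have 97, 100 and 103 nodes, so $n=300$. We have $\pi_1=2/3$, $\pi_2=398/897=0.44370\ldots$ and $\pi_3=\pi_2\cdot198/298=0.29480\ldots$. Hence

$$\begin{aligned}
\Pr[X\ge1]&=1-\pi_3^3<0.975,\\
\Pr[X\ge2]&=(1-\pi_3)(1-\pi_2)(1+\pi_2+\pi_3)<0.683,\\
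\Pr[X\ge3]&=(1-\pi_3)(1-\pi_2)(1-\pi_1)<0.131.
\end{aligned}$$

So $\mathbb E[X]<1.79$, and (3) gives $\alpha<(103\cdot1.79+4)/301<0.626<1-1/e$. □

The error in [1] lies in its Equations (8) and (18). They assume that *Subsample Greedy* [4], with samples of size $n/k$, has ratio $1-1/e$ for monotone submodular functions. The same instance refutes that assumption.

## 4. A short proof of the corrected guarantee

We first observe that $\sigma_{\mathcal V}(S^*)+c$ cancels on the right side of (1).

**Lemma 1.** *For any sample sizes and any $\alpha\in[0,1]$, if $\mathbb E[g_k]\le(1-\alpha)f(O)$, then (1) holds.*

**Proof.** Since $ASR(S,c)\ge ASR(S^{\mathbf L},c)$ and $\sigma_{\mathcal V}\le|\mathcal V|$,

$$\mathbb E[ASR(S,c)]\ge\frac{\mathbb E[f(S^{\mathbf L})]+c}{|\mathcal V|+c}\ge\frac{\alpha f(O)+c}{|\mathcal V|+c}\ge\alpha\,\frac{f(S^*)+c}{|\mathcal V|+c}.$$

The last expression is the right side of (1). □

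**Theorem 2.** *If every sample has size $s=\min\{n,\lceil(n/k)\ln(2k+1)\rceil\}$, then SAS satisfies (1) with $\alpha=1-1/e$.*

**Proof.** Let $P$ be the probability that $R$ meets $O$. Then $1-P\le(1-s/n)^k\le1/(2k+1)$.

Given that $R$ meets $O$, a uniformly random element of $R\cap O$ is uniform on $O$, by symmetry. The chosen element gains at least as much as this one. By (2), the expected gain in the round is therefore at least $Pg/k$. Thus

$$\mathbb E[g']\le\Big(1-\frac Pk\Big)g\le\frac{2k-1}{2k+1}\,g\le e^{-1/k}g,$$

where we used $\ln\frac{1+y}{1-y}\ge2y$ with $y=1/(2k)$. After $k$ rounds, $\mathbb E[g_k]\le f(O)/e$, and Lemma 1 applies. □

For the unmodified algorithm we have $P\ge1-1/e$, and the same proof gives $\alpha=1-e^{-(1-1/e)}\approx0.468$.

## 5. The full factor with a linear number of evaluations

The proof above overlooks one source of progress. When an element of $O$ is chosen, the remaining gap is shared among fewer elements, which helps in all later rounds. We now account for this.

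**Tracking the optimal elements.** We maintain a set $A\subseteq O$ with $O\setminus A\subseteq T$, starting from $A=O$, and we write $m=|A|$. By (2),

$$g\le\sum_{o\in A}\Delta(o). \tag{4}$$

In particular, $m=0$ implies $g=0$.

In each round, order $\mathcal N'$ by non-increasing gain, placing the elements of $A$ last among equal gains. Let $v$ be the first element of $R$ in this order. The element $u$ chosen by the algorithm has the same gain as $v$, and $v\in A$ implies $u\in A$. We delete $u$ from $A$ if $v\in A$, and otherwise leave $A$ unchanged. Thus

$$g'=g-\Delta(v),\qquad m'=m-\mathbf 1[v\in A].$$

We will use Chebyshev's sum inequality: a weighted mean of a non-increasing sequence, with non-increasing non-negative weights, is at least the unweighted mean.

**Lemma 2.** *Consider a round with $m\ge1$ and sample size $s$. Let $0<p\le s/n$ and $q=1-p$. Let $h$ be non-negative and non-decreasing with $h(m)>0$, and put $\beta=h(m-1)/h(m)$. Suppose that $\gamma\le1/m$ and*

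$$(1-q^i)\big(1-(1-1/i)\beta\big)\ge\gamma\qquad\text{for } 1\le i\le m. \tag{5}$$

*Then $\mathbb E[g'h(m')]\le(1-\gamma)\,g\,h(m)$.*

**Proof.** Let $\lambda_j=\min\{1,s/(n-j+1)\}\ge p$. Given that no earlier element is in $R$, the $j$th element is in $R$ with probability $\lambda_j$. So $v$ is distributed as the first element to receive a head in independent tosses with probabilities $\lambda_j$.

We realize these tosses with independent coins of two colors. Each element of $A$ has a red coin with head probability $p$. Every element has a blue coin, biased so that the $j$th element receives at least one head with probability $\lambda_j$. When $\lambda_j=1$, as it is for $j=n$, we take the blue coin to be a certain head.

Condition on all blue coins. Let $z$ be the first element with a blue head, let $D=\Delta(z)$, and let $i$ be the number of elements of $A$ strictly before $z$. If $D\ge g/m$, then $g'\le(1-1/m)g$ surely, and the bound follows.

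Suppose that $D<g/m$. By (4), the $i$ elements of $A$ before $z$ have total gain at least $g-(m-i)D$. In particular, $i\ge1$. With probability $q^i$ we have $v=z$. Otherwise $v$ is one of these $i$ elements, the $j$th having probability $pq^{j-1}$. By Chebyshev's inequality, the conditional expectation of $g'h(m')/h(m)$ is at most

$$q^i(g-D)+(1-q^i)\,\beta\left(g-\frac{g-(m-i)D}{i}\right).$$

This expression is affine in $D$. At $D=0$ it is at most $(1-\gamma)g$, by (5). At $D=g/m$ it is at most $(1-1/m)g\le(1-\gamma)g$, since $\beta\le1$. The bound therefore holds for all $D\in[0,g/m]$. Averaging over the blue coins completes the proof. □

**The sample sizes.** We take

$$s_t=\min\left\{n,\ \left\lceil\frac{2n}{k}\ln\frac{5k}{k-t}\right\rceil\right\}\quad(1\le t<k),\qquad s_k=n. \tag{6}$$

**Theorem 3.** *With the sample sizes (6), SAS satisfies (1) with $\alpha=1-(1-1/k)^k>1-1/e$.*

**Proof.** For $k=1$, the single round gives $g_1=0$. Let $k\ge2$. For $0\le m\le k$, define

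$$\gamma_m=\frac{2k-m}{k^2},\qquad h_r(m)=(1-\gamma_m)^r,$$

with $h_0\equiv1$. We claim that in round $t$, with $r=k-t$,

$$\mathbb E[g'h_r(m')]\le g\,h_{r+1}(m). \tag{7}$$

Chaining (7) over all rounds gives $\mathbb E[g_k]\le g_0h_k(k)=(1-1/k)^kf(O)$, so the theorem follows from Lemma 1.

The claim is trivial for $m=0$. For $m\ge1$, apply Lemma 2 with $p=s_t/n$, $h=h_r$ and $\gamma=\gamma_m$. We have $\gamma_m\le1/m$ because $m(2k-m)\le k^2$.

To check (5), fix $i\le m$ and put $x=i/k$. Since $i\gamma_m\le i\gamma_i=1-(1-x)^2$, it suffices to show

$$(1-q^i)\big(1+(i-1)(1-\beta)\big)\ge1-(1-x)^2. \tag{8}$$

If $s_t=n$, then $q=0$ and (8) is immediate. Otherwise $1\le r\le k-1$ and $q^i\le e^{-pi}\le(r/(5k))^{2x}$.

*Case $x\le1/2$.* By convexity, $4^{-x}\le1-x$ on $[0,1/2]$. Hence $q^i\le4^{-2x}\le(1-x)^2$, which gives (8).

*Case $x>1/2$.* Here $q^i\le r/(5k)$ and $i-1\ge(k-1)/2$. By the definition of $h_r$ and Bernoulli's inequality,

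$$\beta\le\Big(1-\frac1{k^2}\Big)^r\le\frac{k^2-1}{k^2-1+r},\qquad\text{so}\qquad 1-\beta\ge\frac{r}{(k-1)(k+2)}.$$

Thus $(i-1)(1-\beta)\ge r/(2k+4)\ge r/(4k)$. The left side of (8) is then at least $(1-\frac r{5k})(1+\frac r{4k})$, which is at least 1 because $r\le k$. □

We next bound the cost.

**Proposition 1.** *The sample sizes (6) sum to less than $8n$. Hence, for $k\le|\mathcal N|$, the algorithm performs $O(|\mathcal N|)$ spread evaluations.*

**Proof.** Using $k\le n$ and $k!\ge(k/e)^k$,

$$\sum_{t=1}^k s_t\le n+k+\frac{2n}k\sum_{r=1}^k\ln\frac{5k}r\le2n+2n(1+\ln5)<8n.$$

Each sampled element or extra dummy costs $O(1)$ evaluations, and $n<2|\mathcal N|$ when $k\le|\mathcal N|$. □

## 6. The exact factor of the unmodified algorithm

We now return to samples of size $s=n/k$.

**Theorem 4.** *The unmodified SAS satisfies (1) with $\alpha=1-\ln(2-1/e)$. No larger constant is valid for all instances and all $k$.*

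**Proof.** Put $w=g/m$, with $w=0$ when $m=0$, and put $b=2-1/e$. We bound two expectations and then combine them. In the one-round estimates we may assume $m\ge1$.

*First bound.* The probability that $v$ is the $j$th element is $\binom{n-j}{s-1}/\binom ns$, which is non-increasing in $j$. Given $v\in A$, Chebyshev's inequality and (4) show that $\Delta(v)$ has mean at least $w$. Then $g'$ has mean at most $(m-1)w$, so $w'$ has mean at most $w$. If $v\notin A$, then $w'\le w$ surely. Hence

$$\mathbb E[w_k]\le w_0. \tag{9}$$

*Second bound.* Apply Lemma 2 with $q=e^{-1/k}$, $\gamma=p=1-q\le1/k$ and

$$h(m)=\int_0^{1/k}e^{my}\,dy,$$

which equals $(e^{m/k}-1)/m$ for $m\ge1$. This function is increasing, and it is log-convex by the Cauchy–Schwarz inequality. So, for $1\le i\le m$,

$$\Big(1-\frac1i\Big)\beta\le\Big(1-\frac1i\Big)\frac{h(i-1)}{h(i)}=\frac{q-q^i}{1-q^i},$$

which is (5). Thus the expectation of $g\,h(m)=w(e^{m/k}-1)$ shrinks by a factor of at least $e^{1/k}$ in each round, and

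$$\mathbb E\big[w_k(e^{m_k/k}-1)\big]\le e^{-1}(e-1)w_0=(b-1)w_0. \tag{10}$$

*Combining the bounds.* The tangent inequality $\ln y\le\ln b-1+y/b$, applied to $y=e^{m_k/k}$, gives

$$\frac{m_k}k\le\Big(\ln b-1+\frac1b\Big)+\frac{e^{m_k/k}-1}b.$$

The term in parentheses is non-negative. Multiply by $w_k$, take expectations, and use (9) and (10). This yields $\mathbb E[g_k]/k\le w_0\ln b$, that is, $\mathbb E[g_k]\le f(O)\ln b$. Lemma 1 now gives the guarantee.

*Optimality.* In the instance of Section 3, fix $k$ and $c$ and let $\ell\to\infty$. Then $\pi_m\to(1-1/k)^m$. Put $x_t=\mathbb E[M_t]/k$ for the limiting chain. By (3), every valid factor satisfies $\alpha\le1-x_k$.

By Jensen's inequality, uniformly in $t$,

$$x_{t+1}-x_t\ge-\frac{1-(1-1/k)^{kx_t}}k=-\frac{1-e^{-x_t}}k-O(k^{-2}).$$

Since $e^{x_{t+1}}\ge e^{x_t}(1+x_{t+1}-x_t)$, we obtain

$$e^{x_{t+1}}-1\ge(1-1/k)(e^{x_t}-1)-O(k^{-2}).$$

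Starting from $x_0=1$, this gives $e^{x_k}-1\ge(1-1/k)^k(e-1)-O(1/k)$. Letting $k\to\infty$ yields $\liminf x_k\ge\ln b$, so $\alpha\le1-\ln b$. □

## 7. Related work

The problem, the algorithm and the comparison with $(f+c)/(|\mathcal V|+c)$ in Lemma 1 come from [1], which builds on the sandwich strategy of Lu, Chen and Lakshmanan [5]. Inequality (2) and the ratio $1-(1-1/k)^k$ for the greedy algorithm are due to Nemhauser, Wolsey and Fisher [6].

The sampling argument in Theorem 2 is not new. It is the stochastic greedy analysis of Mirzasoleiman et al. [2], which gives ratio $1-1/e-\varepsilon$ with $O(n\log(1/\varepsilon))$ evaluations; see also Buchbinder, Feldman and Schwartz [7]. *Subsample Greedy* is due to Mitrovic et al. [4]. As we recall it, the monotone guarantee stated there is $1-e^{-(1-1/e)}$, the value noted after Theorem 2. None of our proofs relies on that recollection.

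Jiang et al. [8, Section 1.3] observe that taking $\varepsilon$ of order $1/k$ gives exactly $1-1/e$ in expectation with $O(n\log(2k))$ evaluations. Theorem 2 makes the same choice. They also prove that a deterministic algorithm needs $\Omega(n^{4/3})$ evaluations to guarantee $1-1/e$ for general monotone submodular functions. This does not conflict with Theorem 3, whose guarantee is in expectation.

Growing sample sizes were used by Hashemi, Vikalo and de Veciana [9]. Their sizes are proportional to $n/r$ when $r$ rounds remain, and so total order $n\log k$. The sizes (6) grow only logarithmically in $k/r$. We are not aware of an earlier proof of the exact greedy ratio with $O(n)$ evaluations, or of the constant in Theorem 4.

## 8. Concluding remarks

The guarantee stated in [1] fails because the samples of *SAS* are too small. Without a change, its factor must be lowered to $1-\ln(2-1/e)$. With samples larger by a factor of $\ln(2k+1)$, the stated inequality has the short proof of Section 4. With the sizes (6), it holds at the original asymptotic cost.

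Our bounds on the gap use only that $f$ is non-negative, monotone and submodular. In particular, Section 5 attains the ratio $1-(1-1/k)^k$ in expectation for any such function on $n\ge k$ elements, under a cardinality constraint $k$, with fewer than $8n$ gain evaluations. We have not tried to optimize the constant 8.
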